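# The Cost of Pseudo-Arclength Continuation without Adjoints

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to a polynomial factor, how many function evaluations are needed to follow a solution branch of $G(u,\lambda)=0$ when products with the transposed Jacobian are unavailable. We assume exact arithmetic, a linear solver at the starting point, a known Lipschitz constant $\gamma$ for the Jacobian $G_x=(G_u,G_\lambda)$, and a known positive lower bound for its smallest singular value along the branch. Nothing is assumed about eigenvalues, and folds are allowed.

If the lower bound is a constant $\sigma$ and the branch has length $S\ge2\sigma/\gamma$, then $\exp(\pi\gamma S/2\sigma)\log(1/\epsilon)$ evaluations and starting-point solves, times a polynomial in $\gamma S/\sigma$, give accuracy $\epsilon$ in every dimension. For small $\epsilon$ and large dimension, no deterministic or randomized method improves on this by more than the polynomial factor. If the lower bound varies along the branch, the exponent becomes a hyperbolic distance in a union of discs. The proof replaces a Lipschitz path of nonsingular matrices by an analytic family, with no loss in the convergence factor.

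**Key words.** pseudo-arclength continuation, Jacobian-free methods, condition number, GMRES, conformal mapping, query complexity

**AMS subject classifications.** 65H10, 65H20, 65F10, 65Y20

## 1. Introduction

A continuation method traces a curve of solutions of $G(u,\lambda)=0$, where $G:\mathbb R^{N+1}\to\mathbb R^N$. Pseudo-arclength continuation [14] treats $x=(u,\lambda)$ as a function of arclength, and passes through folds by solving linear systems with a bordered Jacobian $F_x$. In many applications $G$ is a simulation code [15]. One can then apply $G_x$ to a vector by a difference quotient, but one cannot apply $G_x^T$.

Dickson, Kelley, Ipsen and Kevrekidis [9] bounded the smallest singular value of $G_x$ at regular points and simple folds. Such a bound controls the number of continuation steps. To control the inner GMRES iteration they used a second hypothesis, that $G_u$ is the identity plus a matrix of low rank plus a matrix of small norm. Other dimension-independent estimates also rest on clustering, compactness or the field of values [3, 4, 5, 11, 15]. For a single linear system some such hypothesis is unavoidable. Dereziński, Epperly and Meyer [8] showed that, without the transpose, even an orthogonal system can require $N/2$ products. See [12] for more on this model.

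Our first goal (§3) is to show that along a branch the second hypothesis can be dropped, and to find the price. Suppose that systems with $F_x$ can be solved at the starting point, that $G_x$ has Lipschitz constant $\gamma$, and that $\sigma_{\min}(G_x(x(s)))\ge\gamma r(s)$ for a known 1-Lipschitz function $r>0$. Around each $s\in[0,S]$ draw the disc of radius $r(s)$ in the complex plane. Let $d$ be the hyperbolic distance from $0$ to $S$ in the union of the discs. We prove that, for $S\ge 2r(0)$, small $\epsilon$ and large $N$, the optimal worst-case number of evaluations and starting-point solves is
$$e^{d}\log(1/\epsilon),$$
up to a factor polynomial in $S/\min r$. The upper bound holds for every $N$. The lower bound holds already for quadratic $G$, on problems that have polynomial cost when $G_x^T$ is available.

The main step (§3.1) concerns matrices that need not be normal and need not commute. From a path of such matrices we form a linear combination, with scalar analytic coefficients, that is nonsingular on the whole union of discs and has the same endpoints as the path. A Taylor expansion then solves the last system in terms of the first.

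We next show (§4) that this solver approaches the best possible convergence factor arbitrarily closely, and that perturbations of low rank do not change the factor. Finally (§5) we give a branch with orthogonal Jacobians on which GMRES stagnates while the new solver does not.

Several ingredients are classical. Conformal mapping of a Neumann series is the basis of Euler methods [18], and Green's functions describe convergence factors of Krylov methods [10]. Chen, Epperly, Mahoney, Meyer and Urschel [6] recently used the Green's function of a polar rectangle to study matrix-vector complexity. These works concern one matrix, which in our setting corresponds to a straight path. Homotopic residual correction [19] passes an approximate inverse from one matrix to the next, and Shub [21] bounds the number of continuation steps by a condition length when linear solves are available. Our lower bounds adapt the resisting oracle of Nemirovsky [17] and the reduction to block Krylov spaces of Chewi et al. [7].

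We count only evaluations and starting-point solves, in exact arithmetic. We make no claim about storage or practical efficiency.

## 2. Background

We describe the computational problem in §2.1 and the quantity that measures its difficulty in §2.2. Norms are Euclidean. The letters $c,C$ and the symbol $O(\cdot)$ refer to positive absolute constants.

### 2.1. Pseudo-arclength continuation

Let $x(s)$, $0\le s\le S$, be a $C^1$ curve with $G(x(s))=0$ and $\|\dot x(s)\|=1$. The bordered Jacobian on the curve is
$$F_x=\begin{pmatrix}G_x\\ \dot x^T\end{pmatrix}.$$

**Definition 2.1.** A **profile** is a 1-Lipschitz function $r:[0,S]\to(0,\infty)$. We write
$$r_*=\min r,\qquad L=2+S/r_* .$$
The pair $(G,x(\cdot))$ is **admissible** for $(\gamma,r)$ if

- $G_x$ exists and has Lipschitz constant $\gamma$ on an open convex set that contains all points within distance $r_*$ of the curve, and
- the smallest of the $N$ singular values of $G_x(x(s))$ is at least $\gamma r(s)$ for all $s$.

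The Lipschitz condition on $r$ is natural, because $\sigma_{\min}(G_x(x(s)))/\gamma$ satisfies it. We need no upper bound for $\|G_x\|$, and $G_u$ may be singular. The estimate in [9, §3] has the form $\lambda_{\min}(G_xG_x^T)\ge\alpha$, and so supplies the constant profile $r=\sqrt\alpha/\gamma$.

**Definition 2.2.** A **method** receives $\gamma$, $r$, $x(0)$, $\dot x(0)$ and a tolerance $\epsilon$. It learns about $G$ only through **calls**. A call is an evaluation of $G$ at a chosen point, or the solution of one system with $F_x$ at $x(0)$. The method **succeeds** if it returns $y$ with
$$\|y-x(s)\|\le\epsilon r_*\quad\text{for some } s\in[S-r_*,S].$$

Solves at $x(0)$ are trivial when $G_u=I$ there, as for the $H$-equation example in [9].

### 2.2. Hyperbolic distance

The hyperbolic metric of the unit disc is $2|d\zeta|/(1-|\zeta|^2)$. A conformal map carries it to any simply connected domain $\Omega\ne\mathbb C$, where we denote the distance by $d_\Omega$. The distance decreases when $\Omega$ grows, and the density of the metric is at most $2/\operatorname{dist}(z,\partial\Omega)$. For a profile $r$ put
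$$\Omega(r)=\bigcup_{0\le s\le S}\{z\in\mathbb C:|z-s|<r(s)\},\qquad d(r)=d_{\Omega(r)}(0,S).$$
This domain is simply connected, since it is a union of symmetric vertical segments over a real interval. The density bound gives
$$d(r)\le2\int_0^S\frac{ds}{r(s)}\le 2L. \tag{2.1}$$

Let $\Omega$ be symmetric about the real axis and let $[a,b]\subset\Omega$. The capacity $\operatorname{cap}(\Omega,[a,b])$ is the infimum of $\int|\nabla U|^2$ over Lipschitz functions $0\le U\le1$ that have compact support in $\Omega$ and equal $1$ on $[a,b]$. The set $\Omega\setminus[a,b]$ is conformally a Grötzsch ring. Its capacity is therefore $2\pi/\mu(\tanh(d_\Omega(a,b)/2))$, where the modulus function $\mu$ satisfies
$$\mu(t)\,\mu\Big(\frac{1-t}{1+t}\Big)=\frac{\pi^2}2,\qquad \log\frac1t<\mu(t)<\log\frac4t;$$
see [16, Ch. II]. Hence
$$d_\Omega(a,b)\le\frac\pi4\operatorname{cap}(\Omega,[a,b])\le d_\Omega(a,b)+\log4. \tag{2.2}$$

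For a constant profile the capacity of $[0,S]$ in $\Omega(r)$ is at least $2S/r$, by integration on vertical lines. It is at most $2S/r+\pi$, by the test function $(1-\operatorname{dist}(z,[0,S])/r)_+$. Thus
$$\frac{\pi S}{2r}-\log4\le d(r)\le\frac{\pi S}{2r}+\frac{\pi^2}4\qquad(r\text{ constant}). \tag{2.3}$$

We will need to shrink profiles and to shorten them.

**Lemma 2.3.** *Let $L\ge4$, and let $r$ be a profile on $[0,S]$ with $S\le L$ and $1\le r\le L$.*

*(a) If $0\le\delta\le1/(8L^2)$, then $d(r-\delta)\le d(r)+O(1)$.*

*(b) If $0<T\le S$, then $d(r|_{[0,T]})\le d(r)+O(\log L)$.*

*Proof.* (a) Let $z^\circ$ be the point of $[0,S]$ nearest to $z$, and set $\Phi(z)=z-(z-z^\circ)/L$. Suppose $|z-s|<r(s)$. If $|z-z^\circ|<1/2$, then $\Phi(z)\in\Omega(r-\delta)$. Otherwise, since $z-z^\circ$ and $z^\circ-s$ have nonnegative inner product,
$$|\Phi(z)-s|^2\le|z-s|^2-|z-z^\circ|^2/L<r(s)^2-1/(4L)\le(r(s)-\delta)^2 .$$
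So $\Phi$ maps $\Omega(r)$ into $\Omega(r-\delta)$ and fixes $[0,S]$. It is a piecewise affine homeomorphism whose derivative has singular values in $[1-1/L,1]$. It therefore increases Dirichlet integrals by at most the factor $(1-1/L)^{-1}$. The capacity in $\Omega(r)$ is $O(L)$, and (2.2) gives the claim.

(b) Put $\Omega_T=\Omega(r|_{[0,T]})$ and $a=T-r(T)$. For $s\le T$ we have $r(s)\ge\max\{1,s-a\}$. Hence $[\max\{0,a-1\},T]$ has hyperbolic length $O(\log L)$ in $\Omega_T$. This settles the case $a\le1$.

Let $a>1$ and $\Pi=\{\operatorname{Re}z<a\}$. For $s\ge T$ we have $s-r(s)\ge a$, so $\Omega(r)\cap\Pi\subset\Omega_T$. Take test functions $U_1,U_2,U_3$ for
$$(\Omega(r),[0,S]),\qquad(\Pi,[0,a-1]),\qquad(\Omega_T,[a-1,T]).$$
The last two capacities are $O(\log L)$ by (2.2), since $d_\Pi(0,a-1)=\log a$. The function $\max\{\min\{U_1,U_2\},U_3\}$ is a test function for $(\Omega_T,[0,T])$, and its Dirichlet integral is at most the sum of the three. Apply (2.2) again. ∎

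## 3. The Cost of Following a Branch

**Theorem 3.1.** *There are absolute constants $c,C>0$ with the following property. Let $r$ be a profile with $S\ge2r(0)$, and put $d=d(r)$. Consider the problems in dimension $N$ that are admissible for $(\gamma,r)$.*

*(i) For $0<\epsilon\le1/2$, a deterministic method succeeds on all of them with at most*
$$L^C\min\{N,e^d\}\log(1/\epsilon)$$
*calls.*

*(ii) For $0<\epsilon\le L^{-C}$, every deterministic method that succeeds on all of them makes at least*
$$\big\lfloor c\min\{N,e^d\log(1/\epsilon)\}\big\rfloor$$
*calls in the worst case.*

*(iii) If also $N\ge C(e^d\log(1/\epsilon))^3$, the bound in (ii) holds for randomized methods that succeed on each problem with probability at least $1/2$.*

*The lower bounds remain true when $G$ is restricted to quadratic maps.*

Inequality (2.3) makes this explicit for a uniform condition estimate.

**Corollary 3.2.** *Let $r=\sigma/\gamma$ be constant, $S\ge2\sigma/\gamma$ and $0<\epsilon\le L^{-C}$. The least number of calls that suffices in all dimensions, for deterministic or randomized methods, is*
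$$\exp\Big(\frac{\pi\gamma S}{2\sigma}\Big)\log\frac1\epsilon$$
*times a factor between $c$ and $(2+\gamma S/\sigma)^C$.*

The proof of Theorem 3.1 is in §3.3 and §3.4. It depends on a result about paths of matrices, which we establish first.

### 3.1. An analytic family of nonsingular matrices

Fix nodes $0=s_0<\dots<s_m$ and radii $r_j>0$. Put $h_i=s_i-s_{i-1}$ and $r_{\max}=\max r_j$. Assume that
$$\Omega=\bigcup_{j=0}^m\{|z-s_j|<r_j\}\quad\text{contains }[0,s_m],$$
and define
$$\rho=\tanh\big(d_\Omega(0,s_m)/2\big). \tag{3.1}$$

Let $\Omega\cap\mathbb R=(a,b)$. The upper boundary of $\Omega$ is the graph of a function $Y>0$ on $(a,b)$, with
$$Y(t)^2+t^2=\max_j\,(r_j^2-s_j^2+2s_jt).$$
It therefore consists of finitely many circular arcs, whose indices $j$ increase from left to right. We call these arcs and their conjugates **sides**. The nonreal points where two sides meet are **vertices**. Some discs may contribute no side.

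Let $f$ map the unit disc conformally onto $\Omega$, with $f(0)=0$ and $f(\rho)=s_m$. It extends to a homeomorphism of the closures.

**Lemma 3.3.** *There are functions $K_1,\dots,K_m$, analytic in the unit disc, continuous on its closure and real on the real axis, such that $K_i(0)=0$, $K_i(\rho)=1$, and*
$$\sum_{i\le j}h_i|K_i(\zeta)-1|+\sum_{i>j}h_i|K_i(\zeta)|=r_j \tag{3.2}$$
*whenever $f(\zeta)$ lies on a side with index $j$.*

*Proof.* We will arrange that $\sum h_iK_i=f$, and that all the numbers inside the absolute values in (3.2) point in the direction of $f-s_j$.

We work in the strip $\Sigma=\{|\operatorname{Im}w|<\pi/2\}$, with $\zeta=\tanh(w/2)$, and regard $f$ as a function of $w$. Let $w_0=0$ and $w_1>0$ correspond to $\zeta=0$ and $\zeta=\rho$. Away from vertices,
$$f(t+\mathrm i\pi/2)=s_{j(t)}+r_{j(t)}e^{\mathrm i\theta(t)},\qquad0<\theta(t)<\pi,$$
where $j(t)$ is a nondecreasing step function of $t\in\mathbb R$.

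*Step 1: a multiplier.* Take the bounded harmonic function with boundary values $\pm(\pi/2-\theta(t))$ at $t\pm\mathrm i\pi/2$. It is the argument of a zero-free analytic function $H$, which has positive real part in $\Sigma$ and is positive on $\mathbb R$. On the upper boundary,
$$(f-s_{j(t)})H\in\mathrm i\,\mathbb R_+ , \tag{3.3}$$
where $\mathbb R_+=[0,\infty)$.

The map $f$ is analytic across the sides and Hölder continuous at the vertices [20, Ch. 3]. This gives three facts about $H$.

- At a finite boundary point that does not correspond to a vertex, $H$ extends analytically and is nonzero.
- At a point $w_c$ corresponding to a vertex, $\theta$ jumps up by some $\psi\in(0,\pi)$. The boundary argument of $(w-w_c)^{\psi/\pi}H$ is then Hölder continuous near $w_c$. Harmonic conjugation preserves Hölder continuity, so this function has a nonzero limit at $w_c$.
- As $\operatorname{Re}w\to\pm\infty$, the function $e^{\mp w}H$ has a positive limit. Indeed, if $j$ is the index at that end, then $\pm e^{\mp w}(f-s_j)H$ has a bounded argument that vanishes on the boundary. Its logarithm extends by reflection in the variable $e^{\mp w}$.

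*Step 2: integral representations.* By Herglotz's theorem in the strip, an analytic function that has positive real part and is real on $\mathbb R$ has the form
$$\alpha_-e^{-w}+\alpha_+e^w+\int_{\mathbb R}\operatorname{sech}(w-t)\,d\nu(t),\qquad\alpha_\pm\ge0,\quad\nu\ge0 .$$
Where the function is continuous up to the boundary, $\nu$ has density $1/\pi$ times the boundary real part. An atom would force growth like $|w-w_c|^{-1}$, which Step 1 excludes for $H$. So, with $g(t)=\pi^{-1}\operatorname{Re}H(t+\mathrm i\pi/2)$,
$$H(w)=\alpha_-e^{-w}+\alpha_+e^w+\int\operatorname{sech}(w-t)g(t)\,dt .$$

The function $(f-a)H$ also has positive real part. Its argument is bounded and harmonic, and the boundary values lie in $(-\pi/2,\pi/2)$ because $0<\arg(f-a)<\theta<\pi$ on the upper boundary. Its measure has no atoms either, and by (3.3) the density is $(s_{j(t)}-a)g(t)$. Consequently
$$fH-\int\operatorname{sech}(w-t)\,s_{j(t)}\,g(t)\,dt\in\operatorname{span}\{e^w,e^{-w}\}. \tag{3.4}$$

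*Step 3: the functions $K_i$.* Split $H$ into two parts that are positive on $\mathbb R$,
$$H_i^+=\alpha_+e^w+\int_{j(t)\ge i}\operatorname{sech}(w-t)g(t)\,dt,\qquad H_i^-=H-H_i^+ .$$
Define
$$E_i(w)=\frac{H_i^-(w_1)\sinh(w-w_0)+H_i^+(w_0)\sinh(w-w_1)}{\sinh(w_1-w_0)}$$
and
$$K_i=\frac{E_i+H_i^+}{H},\qquad\text{so that}\qquad K_i-1=\frac{E_i-H_i^-}{H}. \tag{3.5}$$
Then $K_i(w_0)=0$ and $K_i(w_1)=1$. Since $\sum_{i\le j}h_i=s_j$, relation (3.4) shows that $(f-\sum h_iK_i)H$ is a combination of $e^w$ and $e^{-w}$. It vanishes at two real points, and hence identically:
$$\sum_ih_iK_i=f. \tag{3.6}$$

*Step 4: directions.* Let $w=t+\mathrm i\pi/2$ correspond to an interior point of a side with index $j$. For real $t'\neq t$,
$$e^{\pm w}=\pm\mathrm ie^{\pm t},\qquad\sinh(w-t')=\mathrm i\cosh(t-t'),\qquad\operatorname{sech}(w-t')=\frac{\mathrm i}{\sinh(t'-t)} .$$
Thus $E_i(w)\in\mathrm i\mathbb R_+$. If $i>j$, the integral in $H_i^+$ runs over points $t'>t$, so $H_i^+(w)\in\mathrm i\mathbb R_+$. If $i\le j$, the integral in $H_i^-$ runs over points $t'<t$, so $-H_i^-(w)\in\mathrm i\mathbb R_+$.

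By (3.3) and (3.5), the numbers $K_i$ for $i>j$ and $K_i-1$ for $i\le j$ are all nonnegative multiples of $f-s_j$. By (3.6) their sum with weights $h_i$ is $f-s_j$, which has modulus $r_j$. This proves (3.2) on the open upper sides, and by symmetry on the lower ones.

*Step 5: continuity.* At an interior point of a side, one of $H_i^\pm$ is analytic, so $K_i$ is continuous there.

Consider a vertex between indices $j<j'$. There $1/H\to0$, so (3.5) gives $K_i\to1$ for $i\le j$ and $K_i\to0$ for $i>j'$. The functions $K_i$ with $j<i\le j'$ coincide, and are therefore continuous at the vertex by (3.6).

As $\operatorname{Re}w\to+\infty$, either $H_i^+=\alpha_+e^w$ or $H_i^-=O(e^{-w})$. In both cases $K_i$ has a limit, by Step 1. The other end is symmetric. Now (3.2) extends to the closed sides. ∎

**Theorem 3.4.** *Let $\eta>0$, and let $B_0,\dots,B_m$ be real $N\times N$ matrices with*
$$\|B_i-B_{i-1}\|\le h_i,\qquad\sigma_{\min}(B_j)\ge r_j+\eta. \tag{3.7}$$
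*Then*
$$B(\zeta)=B_0+\sum_{i=1}^mK_i(\zeta)(B_i-B_{i-1})$$
*satisfies $B(0)=B_0$ and $B(\rho)=B_m$. It is nonsingular for $|\zeta|\le1$, and there*
$$\|B(\zeta)^{-1}\|\le\frac1\eta,\qquad\|B_mB(\zeta)^{-1}\|\le M\equiv1+\frac{s_m+r_{\max}}\eta .$$

*Proof.* Let $\mathcal B_j$ be the closed ball of complex matrices with center $B_j$ and radius $r_j$. Every matrix in it has smallest singular value at least $\eta$. By (3.2), $B(\zeta)\in\mathcal B_j$ when $f(\zeta)$ lies on a side with index $j$. Since $\|B_m-B_j\|\le s_m$, both bounds hold on the unit circle.

Vertices come in conjugate pairs. If a pair separates the indices $j$ and $j'$, the two values of $B$ there lie in $\mathcal B_j\cap\mathcal B_{j'}$, and so does the segment joining them. Insert each such segment once in each direction. This splits the loop $B(e^{\mathrm it})$ into closed loops, each contained in a single ball.

The balls are convex sets of nonsingular matrices, so $\det B$ has winding number zero on the circle. By the argument principle it has no zero in the disc. The maximum principle extends both bounds to the interior. ∎

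### 3.2. A linear solver

Write $K_i(\zeta)=\sum_{l\ge1}k_{il}\zeta^l$. The real numbers $k_{il}$ depend only on the nodes and radii. Algorithm `pathsolve` approximates $B_m^{-1}q$ by summing the Taylor series of $B(\zeta)^{-1}q$ at $\zeta=\rho$.

> **pathsolve**$(q,n)$
>
> For $k=0,\dots,n-1$:
> 1. Solve $B_0v_k=q$ if $k=0$, and $B_0v_k=-\sum_{i=1}^m\sum_{l=1}^kk_{il}\,p_{i,k-l}$ if $k>0$.
> 2. Compute $p_{ik}=(B_i-B_{i-1})v_k$ for $i=1,\dots,m$.
>
> Return $v=\sum_{k<n}\rho^kv_k$.

The products will be difference quotients, so we allow errors in them. By (3.2),
$$\sum_i\max|K_i|\le\kappa\equiv\sum_i(1+r_{\max}/h_i).$$

**Lemma 3.5.** *Assume (3.7). Suppose each $p_{ik}$ is computed with an error of norm at most $\xi\|v_k\|$, where $0\le\xi\le\eta/(2\kappa)$. Then*
$$\|q-B_mv\|\le\frac{M}{\sqrt{1-\rho^2}}\Big(\rho^n+\frac{2\kappa\xi}\eta\Big)\|q\| .$$

*Proof.* Let $e_{ik}$ be the errors, and put
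$$V=\sum_{k<n}v_k\zeta^k,\qquad E=\sum_iK_i\sum_{k<n}e_{ik}\zeta^k .$$
The recurrence says that $V$ consists of the first $n$ Taylor terms of $B^{-1}(q-E)$. In the mean-square norm on the unit circle, Parseval's identity gives
$$\|E\|_2\le\kappa\xi\|V\|_2,\qquad\|V\|_2\le(\|q\|+\|E\|_2)/\eta .$$
Hence $\|E\|_2\le2\kappa\xi\|q\|/\eta$.

The residual $q-B_mV(\rho)$ is the sum of two terms, both evaluated at $\rho$. One is the Taylor series of $B_mB^{-1}q$ from degree $n$ on. The other is the first $n$ terms of $B_mB^{-1}E$. These two functions have mean-square norms at most $M\|q\|$ and $M\|E\|_2$. The Cauchy–Schwarz inequality completes the proof. ∎

### 3.3. Proof of Theorem 3.1(i)

Replacing $G$ by $G(r_*x)/(\gamma r_*^2)$, we may assume $\gamma=r_*=1$. Then $S=L-2\ge2$ and $1\le r\le L-1$.

We use two consequences of admissibility. First, $\|G_x(x(s))\dot x(s')\|\le|s-s'|$. So the sine of the angle between the tangents at $s$ and $s'$ is at most $|s-s'|$, and by continuity $\dot x$ is 1-Lipschitz. Second, Taylor's formula gives
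$$\|y-x(s)\|\le2\|G(y)\|\qquad\text{if } y-x(s)\perp\dot x(s)\text{ and }\|y-x(s)\|\le1. \tag{3.8}$$

Set $\eta=1/(24L^2)$. Choose $m=O(L^4)$ so that $h=(S-\tfrac12)/m$ is at most a sufficiently small constant times $\eta/L$. We construct points $y_j$ and unit vectors $\tau_j$, and write $A_j=G_x(y_j)$. At stage $j$ we will have a procedure $\mathcal S_j$ that, given $q$, returns $z$ with
$$z\perp\tau_j,\qquad\|A_jz-q\|\le h\|q\|,\qquad\|z\|\le2\|q\|. \tag{3.9}$$

> **psfree**$(\epsilon)$
>
> Set $y_0=x(0)$ and $\tau_0=\dot x(0)$. For $j=0,\dots,m-1$:
> 1. Set $\hat y=y_j+h\tau_j$ and $y_{j+1}=\hat y-\mathcal S_j(G(\hat y))$.
> 2. Let $q$ be a difference quotient within $h^2$ of $A_{j+1}\tau_j$.
> 3. Normalize $\tau_j-\mathcal S_j(q)$ to obtain $\tau_{j+1}$.
>
> Starting from $y=y_m$, repeat $y\leftarrow y-\mathcal S_m(G(y))$ until $\|G(y)\|\le\epsilon/2$.

We prove by induction that there are $t_j\in[0,S]$, with $t_0=0$, such that
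$$\|G(y_j)\|\le h^2,\quad\|A_j\tau_j\|\le h,\quad\|y_j-x(t_j)\|\le2h^2,\quad\|\tau_j-\dot x(t_j)\|\le2h, \tag{3.10}$$
and, for $j\ge1$,
$$\|y_j-y_{j-1}\|\le h+6h^2,\qquad\|\tau_j-\tau_{j-1}\|\le6h,\qquad t_j-t_{j-1}=h+O(h^2). \tag{3.11}$$
In particular $t_j=jh+O(Lh)$. Assume that these statements hold up to index $j$.

*Construction of $\mathcal S_j$.* We turn the rectangular matrices $A_i$ into square ones with a discrete parallel frame, in the sense of Bishop [2]. Let the columns of $Q_0$ be an orthonormal basis of $\tau_0^\perp$, and set
$$Q_i=Q_{i-1}-\frac{(\tau_{i-1}+\tau_i)\,\tau_i^TQ_{i-1}}{1+\tau_{i-1}^T\tau_i},\qquad B_i=A_iQ_i .$$
The update applies the Householder reflection that sends $\tau_{i-1}$ to $-\tau_i$. So the columns of $Q_i$ are an orthonormal basis of $\tau_i^\perp$.

Both $A_{i-1}(\tau_{i-1}+\tau_i)$ and $\tau_i^TQ_{i-1}$ have norm $O(h)$. The turning of the frame therefore contributes only at second order:
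$$\|B_i-B_{i-1}\|\le\|A_i-A_{i-1}\|+\|A_{i-1}(Q_i-Q_{i-1})\|\le h(1+C_1h),$$
with $C_1$ absolute. Also (3.10) gives
$$\sigma_{\min}(B_i)\ge(1-4h^2)\,r(t_i)-2h^2\ge r(ih)-O(Lh).$$
Hence the matrices $B_i/(1+C_1h)$, $0\le i\le j$, satisfy (3.7) with $s_i=ih$ and $r_i=r(ih)-2\eta$.

A solve with $B_0$ is one call, because $B_0v=q$ means $F_xQ_0v=(q^T,0)^T$ at $x(0)$. This provides $\mathcal S_0$.

For $j\ge1$ the union of the discs contains $\Omega(r|_{[0,jh]}-3\eta)$. By Lemma 2.3 the hyperbolic distance from $0$ to $jh$ in this union is at most $d+O(\log L)$. The number (3.1) thus satisfies
$$1-\rho\ge L^{-O(1)}e^{-d}.$$
The quantities $M$ and $\kappa$ are polynomial in $L$, and $d\le2L$. Lemma 3.5 therefore gives relative residual at most $h$ with
$$n\le L^{O(1)}e^d,\qquad\xi=L^{-O(1)}e^{-d/2}.$$
A forward difference at $y_i$, with an increment of length $\xi$, computes $B_iv$ with error at most $\xi\|v\|/2$. Each pass through the loop of `pathsolve` thus costs $O(m)$ calls. We undo the scaling and multiply the result by $Q_j$. This gives (3.9) with $L^{O(1)}e^d$ calls.

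Alternatively, we can obtain (3.9) by forming $B_j$ from $N$ sufficiently accurate difference quotients. We use the cheaper of the two procedures.

*The induction step.* We have $\|G(\hat y)\|\le3h^2$, so the correction has norm at most $6h^2$, and
$$\|G(y_{j+1})\|\le3h^3+(h+6h^2)\,6h^2\le h^2 .$$
Next, $\|q\|\le3h$, so $z=\mathcal S_j(q)$ has norm at most $6h$. Since $\|\tau_j-z\|\ge1$,
$$\|A_{j+1}\tau_{j+1}\|\le\|A_{j+1}(\tau_j-z)\|\le h^2+3h^2+(h+6h^2)\,6h\le h .$$

The point $y_{j+1}$ is within $O(h^2)$ of $x(t_j+h)$. Let $t_{j+1}$ minimize $\|y_{j+1}-x(t)\|$ over $|t-t_j-h|\le h/2$. Then $t_{j+1}=t_j+h+O(h^2)$. The minimum is therefore interior, and (3.8) gives $\|y_{j+1}-x(t_{j+1})\|\le2h^2$.

The angle between $\tau_{j+1}$ and $\dot x(t_{j+1})$ is acute. Its sine is at most $\|G_x(x(t_{j+1}))\tau_{j+1}\|\le h+2h^2$. This proves (3.10) and (3.11) for $j+1$.

*The final iteration.* By (3.9) and Taylor's formula, each step at least halves $\|G(y)\|$, and the iterates stay within $4h^2$ of $y_m$. The loop ends after $O(\log(1/\epsilon))$ steps. The nearest-point argument above gives $\|y-x(s)\|\le\epsilon$ for some $s$ with $|s-t_m|\le h/2$. This $s$ lies in $[S-1,S]$.

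In total we apply the procedures $\mathcal S_j$ at most $2m+O(\log(1/\epsilon))$ times, which proves (i). ∎

### 3.4. Proof of Theorem 3.1(ii) and (iii)

We first construct a hard matrix. A **query** to $Z$ returns both $Zq$ and $Z^{-1}q$ for a chosen vector $q$.

**Lemma 3.6.** *Let $\Omega$ be a bounded, simply connected domain that is symmetric about the real axis and contains $[0,S]$. Suppose an algorithm receives $b\in\mathbb R^N$, makes $n\ge1$ queries to $Z$, and returns $u$. Assume one of the following.*

*(a) The algorithm is deterministic, $N\ge64(n+1)$, and $k=2n+1$.*

*(b) The algorithm may be randomized, $N\ge4096(n+1)^3$, and $k=n$.*

*Then there are a real normal $Z$ with spectrum in $\partial\Omega$ and a vector $b$ with $\|b\|\le1$ such that*
$$\|(\lambda I-Z)u-tb\|\ge\frac{|t|}6\,e^{-d_\Omega(\lambda,S)/2}\,\tanh^k\!\big(d_\Omega(0,\lambda)/2\big) \tag{3.12}$$
*for all real $t$ and all real $\lambda\in\Omega$. In case (b) this holds with probability at least $2/3$.*

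*Proof.* *Step 1: a model matrix.* Let $\omega_\lambda$ be harmonic measure on $\partial\Omega$ at $\lambda$. Let $\mathcal L$ be the space of complex Laurent polynomials with exponents from $-k$ to $k+1$. Let $\varphi$ map $\Omega$ conformally onto the unit disc with $\varphi(0)=0$. For $R\in\mathcal L$ the function $|R\varphi^k|^2$ is subharmonic. With Harnack's inequality this gives
$$|R(\lambda)|^2\tanh^{2k}\!\big(d_\Omega(0,\lambda)/2\big)\le\int|R|^2d\omega_\lambda\le e^{d_\Omega(\lambda,S)}\int|R|^2d\omega_S. \tag{3.13}$$

The theorem of Batson, Spielman and Srivastava [1] says that, for finitely many $a_i\in\mathbb R^p$, there are weights $\nu_i\ge0$, at most $4p$ of them nonzero, with
$$\sum a_ia_i^T\preceq\sum\nu_ia_ia_i^T\preceq9\sum a_ia_i^T .$$
Regard $\mathcal L$ as a real space of dimension $4(k+1)$. By Carathéodory's theorem the form $\int(\operatorname{Re}R)^2d\omega_S$ is a finite convex combination of forms $(\operatorname{Re}R(z))^2$ with $z\in\partial\Omega$. Apply [1], and add the inequalities for $R$ and $\mathrm iR$. We obtain at most $16(k+1)$ points $z_i\in\partial\Omega$ and weights $\nu_i$ with
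$$\int|R|^2d\omega_S\le\sum\nu_i|R(z_i)|^2\le9\int|R|^2d\omega_S .$$

Regard $Z_1=\operatorname{diag}(z_i)$ as a real normal matrix of order $D\le32(k+1)$, and let $b_1=(\sqrt{\nu_i}/3)_i$. Taking $R=1$ shows that $\|b_1\|\le1$. For $R\in\mathcal L$ with real coefficients,
$$\|R(Z_1)b_1\|^2\ge\frac19\int|R|^2d\omega_S. \tag{3.14}$$

Let $z_*$ be a real point of $\partial\Omega$. Put $J=1$ in case (a) and $J=4(n+1)D$ in case (b). In $\mathbb R^N$ define
$$Z_0=(Z_1\otimes I_J)\oplus z_*I,\qquad b_0=(b_1\otimes e_1)\oplus0 .$$
We will take $Z=WZ_0W^T$ and $b=Wb_0$ with $W$ orthogonal. Write $\mathcal K_l(v)=\operatorname{span}\{Z_0^iv:|i|\le l\}$.

It suffices to find a real Laurent polynomial $p$, with exponents in $[-k,k]$, such that for all $\lambda$ and $t$
$$\|(\lambda I-Z)u-tb\|\ge\tfrac12\|R(Z_1)b_1\|,\qquad R(z)=(\lambda-z)p(z)-t. \tag{3.15}$$
Indeed $R(\lambda)=-t$ for $\lambda\ne0$, so (3.13) and (3.14) give (3.12). For $\lambda=0$ there is nothing to prove.

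*Step 2: case (a).* By (3.14) the spaces $\mathcal K_l(b_0)$ increase strictly for $l\le k$. We define $W$ while the algorithm runs, so that after $l$ queries it is fixed on $\mathcal K_{2l}(b_0)$ only.

Given the next query $q$, extend $W$ isometrically to $\mathcal K_{2l+1}(b_0)$ so that its range contains $q$. Then extend it in any isometric way to $\mathcal K_{2l+2}(b_0)$. This determines the answer. Treating the output like a query, we get $W^Tu\in\mathcal K_{2n+1}(b_0)$. Any orthogonal completion of $W$ now gives (3.15).

*Step 3: case (b).* Draw $W$ from Haar measure. We maintain a subspace $V$, initially $\operatorname{span}\{b_0\}$, on which $W$ has been revealed. Conditionally on what has been revealed, $W$ is uniform among the orthogonal extensions.

Given a query $q$, choose a unit vector $q'\perp WV$ with $q\in WV+\operatorname{span}\{q'\}$. Then $W^Tq'$ is uniform on the unit sphere of $V^\perp$. We may realize it as the normalized projection onto $V^\perp$ of a standard Gaussian vector $g$ independent of the past. Put $V'=V+\operatorname{span}\{g\}$, and reveal $W$ on the new subspace $V'+Z_0V'+Z_0^{-1}V'$. This determines the answer and preserves conditional uniformity. The dimension of $V$ stays below $N$.

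Treating the output in the same way, we obtain independent Gaussian vectors $g_1,\dots,g_{n+1}$ with
$$W^Tu\in\mathcal K_n(b_0)+\sum_l\mathcal K_n(g_l).$$
View the first $DJ$ entries of each $g_l$ as a $D\times J$ matrix. Let $X\subset\mathbb R^J$ be the sum of the row spaces. Its law is rotation invariant and $\dim X\le J/4$. Hence the orthogonal projection $P_X$ satisfies $\mathbb E\|P_Xe_1\|^2\le1/4$. By Markov's inequality, $\|P_{X^\perp}e_1\|\ge1/2$ with probability at least $2/3$.

The projection $(I_D\otimes P_{X^\perp})\oplus0$ commutes with $Z_0$ and annihilates every $\mathcal K_n(g_l)$. Applying it to $(\lambda I-Z_0)W^Tu-tb_0$ gives (3.15) on this event. By averaging, some fixed $W$ satisfies (3.12) with probability at least $2/3$. ∎

We now prove the lower bounds. Normalize $\gamma=r_*=1$ as before. Put $\delta=1/(8L^2)$, $\beta=\delta/L^2$ and $\Omega=\Omega(r+\delta)$. For $Z$ normal with spectrum in $\partial\Omega$ and $\|b\|\le1$, let
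$$G(u,\lambda)=(\lambda I-Z)u-\beta\lambda b. \tag{3.16}$$

*Admissibility.* The Jacobian $G_x=(\lambda I-Z,\ u-\beta b)$ has Lipschitz constant $1$. For $0\le\lambda\le S$,
$$\sigma_{\min}(\lambda I-Z)\ge r(\lambda)+\delta\ge1 .$$
The branch through the origin is $u(\lambda)=\beta\lambda(\lambda I-Z)^{-1}b$, and $\|u'(\lambda)\|\le\beta L$. Its arclength therefore satisfies $\lambda\le s\le\lambda+\delta$. It follows that $\sigma_{\min}(G_x(x(s)))\ge r(s)$ for $0\le s\le S$.

*Reduction to queries.* One query gives $Z^{-1}b$, and hence $\dot x(0)$. After that, every call can be answered with one query. So a method that makes at most $n-1$ calls is an algorithm of the kind in Lemma 3.6. We choose $Z$ and $b$ by that lemma.

*The count.* Suppose the output $y=(u,\lambda)$ is successful and satisfies (3.12). In the randomized case both events occur together with positive probability. On the branch $\|G_x\|\le2L$, so $\|G(y)\|\le3L\epsilon$.

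For $\epsilon\le1/4$ we have $S-\frac32\le\lambda\le S+\frac14$. Thus $\lambda\ge S/4\ge1/2$ and $d_\Omega(\lambda,S)\le3$. Lemma 2.3(a), applied to $r+\delta$, gives $d_\Omega(0,\lambda)\ge d-O(1)$.

Since $r(0)\le S/2$, the domain $\Omega$ lies in the disc $|z|<3S$. Hence $\tanh(d_\Omega(0,\lambda)/2)\ge1/12$, and the last two estimates yield
$$-\log\tanh\big(d_\Omega(0,\lambda)/2\big)=O(e^{-d}).$$
Now (3.12) with $t=\beta\lambda$ gives
$$3L\epsilon\ge c\beta\exp\big(-O(ke^{-d})\big).$$
For $\epsilon\le L^{-C}$ this forces $k\ge c'e^d\log(1/\epsilon)$, with $c'>0$ absolute.

On the other hand, $k\le3n$. If $n\le c\min\{N,e^d\log(1/\epsilon)\}$ with $c$ small, the dimension requirement of Lemma 3.6 holds in both (ii) and (iii), and we have a contradiction. ∎

The matrices $B_j$ of §3.3 have condition number $O(L)$ for the problems (3.16). If products with $G_x$ and $G_x^T$ were available, conjugate gradients on the normal equations would provide $\mathcal S_j$, and `psfree` would need only $L^{O(1)}\log(1/\epsilon)$ evaluations and products. The exponential cost on these problems is thus due to the missing transpose.

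## 4. Convergence Factors and Eigenvalue Clustering

For the linear problem we can identify the optimal convergence factor exactly. Fix nodes and radii as in §3.1. A **sweep** takes a vector $q$ and returns $B_0^{-1}q$, together with $B_jq$ and $B_jB_0^{-1}q$ for all $j$. Each pass through the loop of `pathsolve` uses one sweep.

**Theorem 4.1.** *Consider all systems $B_mv=b$, in all dimensions, where $\|B_i-B_{i-1}\|\le h_i$ and $\sigma_{\min}(B_j)\ge r_j$. Let $\rho$ be given by (3.1).*

*(i) For every $\rho'>\rho$ there is a deterministic algorithm whose residual after $n$ sweeps is at most $C'(\rho')^n\|b\|$. Here $C'$ depends only on $\rho'$, the nodes and the radii.*

*(ii) For every algorithm that makes $n\ge1$ sweeps, there is such a system on which its residual is at least $\rho^n\|b\|/6$ with probability at least $2/3$.*

*Proof.* For (i), apply Lemma 3.5 with $\xi=0$ and radii $r_j-\eta$. For small $\eta$ the smaller discs still cover $[0,s_m]$. Their unions exhaust $\Omega$ as $\eta\to0$, so the corresponding factors tend to $\rho$.

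For (ii), take $B_j=s_jI-Z$. A sweep can be answered with one query to $Z$. Apply Lemma 3.6(b) with $\lambda=S=s_m$ and $t=1$. ∎

Thus a straight path of commuting normal matrices is already the worst case.

The next result combines conditioning with the clustering hypothesis of [9]. It shows that (3.7) need hold only up to perturbations of low rank, which the algorithm does not have to know. The use of a determinant to remove outlying poles follows the approach of Hyvönen and Nevanlinna [13].

**Theorem 4.2.** *Let $B_j$ satisfy (3.7), and let $\hat B_j=B_j+P_j$, where the ranges of the real matrices $P_j$ together span a space of dimension at most $p$. Assume that $\hat B_0$ and $\hat B_m$ are nonsingular. Put*
$$P(\zeta)=P_0+\sum_iK_i(\zeta)(P_i-P_{i-1}),\qquad\nu=\max_{|\zeta|\le1}\|P(\zeta)\| .$$
*Let $v_0,\dots,v_{n-1}$ be generated by* `pathsolve` *from the $\hat B_j$, with exact products. Then*
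$$\min_{v\in\operatorname{span}\{v_k\}}\|q-\hat B_mv\|\le\frac{M+\nu/\eta}{\sqrt{1-\rho^2}}\Big[(1+\nu/\eta)\big(1+\nu\|\hat B_m^{-1}\|\big)\Big]^p\rho^n\|q\| .$$

*Proof.* Let $T=I+PB^{-1}$, and define the analytic function
$$U(\zeta)=B(\zeta)^{-1}\operatorname{adj}(T(\zeta))\,q\,/\det T(\rho).$$
Then $U(\rho)=\hat B_m^{-1}q$. Near zero, $U$ is $(B+P)^{-1}q$ times a scalar function with real Taylor coefficients. Its first $n$ Taylor coefficients therefore lie in the span of the $v_k$.

At most $p$ singular values of $T$ exceed one, so $\|\operatorname{adj}T\|\le(1+\nu/\eta)^p$. Moreover
$$|\det T(\rho)|^{-1}=|\det(I-P_m\hat B_m^{-1})|\le(1+\nu\|\hat B_m^{-1}\|)^p,\qquad\|\hat B_mB^{-1}\|\le M+\nu/\eta .$$
These inequalities bound $\hat B_mU$ on the unit circle. Estimate the tail of its Taylor series at $\rho$ as in Lemma 3.5. ∎

For instance, let $m=1$, $B_0=I$, $B_1=I+E$ and $P_0=0$, with $0<\|E\|<1-\eta$. Take $s_1=\|E\|$ and $r_j=1-\eta-s_j$. Then $\Omega$ is a disc, $K_1(\zeta)=\zeta/\rho$, and $\rho=\|E\|/(1-\eta)$. The minimization is GMRES for $I+P_1+E$, and we recover an estimate of the type used in [4, 9].

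## 5. Example: A Branch with Orthogonal Jacobians

We close with an example in which GMRES at the current point has no dimension-independent bound. Let $N\ge3$ be odd. The cyclic shift of order $N$ has determinant one, so it equals $e^{\pi W}$ for a real skew-symmetric $W$ with $\|W\|\le1$. Consider
$$G(u,\lambda)=e^{\lambda W}u$$
on the branch $u=0$, $0\le\lambda\le\pi$.

The bordered Jacobian $F_x=\operatorname{diag}(e^{\lambda W},1)$ is orthogonal along the branch, and it is the identity at the start. Yet at $\lambda=\pi$, GMRES with initial residual $e_1$ makes no progress for $N-1$ iterations, because the vectors $F_x^ke_1$, $1\le k<N$, are orthogonal to $e_1$.

Now take $s_j=j\pi/4$ and $B_j=e^{s_jW}$ for $0\le j\le4$. These matrices satisfy (3.7) with $r_j=0.9$ and $\eta=0.1$. By Lemma 3.5, `pathsolve` solves the same system at a geometric rate independent of $N$. It uses only forward products with the Jacobians at these five points.

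## References

[1] J. Batson, D. A. Spielman and N. Srivastava, *Twice-Ramanujan sparsifiers*, SIAM J. Comput., 41 (2012), pp. 1704–1721.

[2] R. L. Bishop, *There is more than one way to frame a curve*, Amer. Math. Monthly, 82 (1975), pp. 246–251.

[3] J. Blechta, *Stability of linear GMRES convergence with respect to compact perturbations*, arXiv:2005.12960.

[4] S. L. Campbell, I. C. F. Ipsen, C. T. Kelley and C. D. Meyer, *GMRES and the minimal polynomial*, BIT, 36 (1996), pp. 664–675.

[5] A. K. Carr, E. de Sturler and M. Embree, *Analysis of GMRES for low-rank and small-norm perturbations of the identity matrix*, arXiv:2210.12053.

[6] C. Chen, E. N. W. Epperly, M. W. Mahoney, R. A. Meyer and J. Urschel, *A new angle on matrix-vector complexity*, arXiv:2611.31955.

[7] S. Chewi, J. de Dios Pont, J. Li, C. Lu and S. Narayanan, *Query lower bounds for log-concave sampling*, J. ACM, 71 (2024).

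[8] M. Dereziński, E. N. Epperly and R. A. Meyer, *The matrix-vector complexity of $Ax=b$*, arXiv:2602.04842.

[9] K. I. Dickson, C. T. Kelley, I. C. F. Ipsen and I. G. Kevrekidis, *Condition estimates for pseudo-arclength continuation*, arXiv:math/0603716.

[10] T. A. Driscoll, K.-C. Toh and L. N. Trefethen, *From potential theory to matrix iterations in six steps*, SIAM Rev., 40 (1998), pp. 547–578.

[11] W. R. Ferng and C. T. Kelley, *Mesh independence of matrix-free methods for path following*, SIAM J. Sci. Comput., 21 (2000), pp. 1835–1850.

[12] D. Halikias, M. E. Hochstenbach and A. Townsend, *Transpose-free linear algebra*, arXiv:2606.01335.

[13] S. Hyvönen and O. Nevanlinna, *Robust bounds for Krylov methods*, BIT, 40 (2000), pp. 267–290.

[14] H. B. Keller, *Lectures on Numerical Methods in Bifurcation Problems*, Tata Institute and Springer, 1987.

[15] C. T. Kelley, I. G. Kevrekidis and L. Qiao, *Newton-Krylov solvers for time-steppers*, arXiv:math/0404374.

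[16] O. Lehto and K. I. Virtanen, *Quasiconformal Mappings in the Plane*, 2nd ed., Springer, 1973.

[17] A. S. Nemirovsky, *Information-based complexity of linear operator equations*, J. Complexity, 8 (1992), pp. 153–175.

[18] W. Niethammer and R. S. Varga, *The analysis of $k$-step iterative methods for linear systems from summability theory*, Numer. Math., 41 (1983), pp. 177–206.

[19] V. Y. Pan, M. Kunin, R. E. Rosholt and H. Kodal, *Homotopic residual correction processes*, Math. Comp., 75 (2006), pp. 345–368.

[20] Ch. Pommerenke, *Boundary Behaviour of Conformal Maps*, Springer, 1992.

[21] M. Shub, *Complexity of Bezout's theorem VI: Geodesics in the condition (number) metric*, Found. Comput. Math., 9 (2009), pp. 171–178.
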